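# Cholesky Quantization Can Blow Up: Worst-Case Precision Thresholds for Low-Bit Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholesky quantization stores Shampoo's moving-average statistics as low-bit triangular factors. Each $B\times B$ block is scaled by its largest entry and rounded to nearest, and an averaged error state compensates for the rounding. We show that this recursion can grow exponentially on bounded gradients, which direct quantization of the statistics never does. The blow-up occurs at the 4-bit hyperparameters published by Li, Ding, Toh and Zhou. With positive probability, it freezes their algorithm, run with SGD and without grafting, away from every stationary point of a smooth convex finite sum.

We then determine how much precision prevents it. Let $\beta$ and $\beta_e$ be the momenta of the statistics and of the error state. When the factor and the error state have equal bit widths, boundedness on all bounded gradient sequences takes
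$$\tfrac12\log_2\frac1{(1-\beta)(2-\beta-\beta_e)}$$
bits per entry. A bound polynomial in the dimension takes $\log_2\frac1{1-\beta}$ bits, even with an exact error state. Both thresholds are tight up to $O(\log B)$ bits when $B$ and the dimension are at least 16. The lower bounds hold for every codebook containing $0$ and $\pm1$. The upper bounds hold for codebooks without large gaps, including the published one.

## 1. Introduction

Shampoo [2, 3] preconditions a matrix gradient $G$ using moving averages of $GG^T$ and $G^TG$. These statistics take substantial memory, so it is attractive to store them in a few bits per entry. Rounding them directly can destroy positive definiteness. Li, Ding, Toh and Zhou [1] instead round their Cholesky factors, and use the vacant upper triangle to hold a 4-bit error state. In their experiments this comes close to 32-bit Shampoo.

The convergence theory in [1] assumes that the preconditioner's eigenvalues stay bounded away from zero and infinity, and the accompanying discussion attributes this property to the implementation. The preconditioner is an inverse root of the statistics, so the lower bound requires the stored statistics to remain bounded. Without quantization this follows at once from bounded gradients. The same is true under direct quantization.

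It fails under Cholesky quantization. A Cholesky update moves mass from the earlier entries of a row to the later ones. If a later entry sets the block scale, rounding can refill the earlier entries in proportion to it. The two effects form a loop whose gain can exceed one.

**Contribution.** We exhibit this loop and determine how far more bits or better error feedback can go in removing it. All results concern worst-case inputs and maximum-based block scaling.

- We construct an **exponential blow-up at the published hyperparameters**, using a gradient sequence that is constant from the third update on (Theorem 1). A variant gives a convex finite sum on which the algorithm analyzed in [1] freezes with positive probability under i.i.d. sampling (Theorem 2).
- We find the **threshold for boundedness** as a function of both momenta and both bit widths, up to $O(\log B)$ bits for codebooks without large gaps (Theorem 3). With the published choice $\beta_e=\beta$, the threshold has the same order as without error feedback.
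- We show that **error feedback cannot lower the threshold for polynomial bounds**. A constant number of bits below $\log_2\frac1{1-\beta}$, every local compensation rule of bounded gain permits growth exponential in the dimension (Theorem 4). Against adaptively chosen gradients, stochastic rounding halves the leading term of this bit requirement and does no better (Theorem 5).

## 2. Related Work

**Quantized Optimizer States.** Block-wise quantization of optimizer states was developed in [4, 5] and applied to Shampoo's eigenvectors in [6]. Later work studies the effect of requantizing a moving average at every step. Topollai and Choromanska [7] analyze stalling. Zhan et al. [8] show how bias and variance accumulate in a linear error recursion. H. Li et al. [9] construct a two-cycle for quantized Adam on a scalar quadratic. The closest upper bounds are those of Tang, Li and Zou [10], who treat Adam and Muon with relative rounding error $q$ under conditions such as $\beta(1+q)<1$. Our Theorem 4(a) is a small-gain bound of that kind. To our knowledge, exponential growth of Cholesky-quantized states and the matching precision thresholds are new.

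**Error Feedback.** Error feedback for gradient compression goes back to [11], and the averaged low-precision error state of [1] follows [12]. Our proof of boundedness uses the standard device of adding the error back to form a virtual iterate [13]. Feedback errors then enter only through the variation of the propagator, a fact also used in [14]. The additional step here is to control that variation by a determinant that the quantizer preserves.

**Finite-Precision Recursions.** Rounding is known to sustain limit cycles in stable digital filters [15, 16], and rounding that never adds energy is the classical remedy [17]. Stability of the square-root least-squares update in finite precision was studied in [18]. In our setting the grid moves with the state, which allows unbounded growth.

## 3. Preliminaries

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. The factor uses $b\ge2$ bits and the error state uses $b_e\ge2$ bits. For $\beta\in(0,1)$ and $\beta_e\in[0,1]$, put
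$$h=1-\beta,\qquad h_e=1-\beta_e,\qquad u=2^{-b},\qquad v=2^{-b_e}.$$
We allow $b_e=\infty$, meaning an exact error state and $v=0$. The choice $\beta_e=1$ turns error feedback off.

### 3.1 Block-wise Quantization

A *$b$-bit codebook* is a set of at most $2^b$ levels in $[-1,1]$ that contains $0$ and $\pm1$. It is *regular* if every point of $[-1,1]$ lies within $2\cdot2^{-b}$ of a level. The linear-square codebooks of [1, 6] are regular. For $b=4$, their positive levels are
$$\{1,9,25,49,81,121,169,225\}/225.$$

The map $Q$ denotes quantization followed by dequantization. It keeps the diagonal of its argument. In each $B\times B$ block, it divides the off-diagonal entries by their largest magnitude, rounds to the nearest level, and scales back. A vector is treated as a single block with no diagonal.

Thus $Q$ is idempotent and positively homogeneous. It preserves zeros and the largest magnitude in each block. The map $Q_e$ is defined in the same way from a $b_e$-bit codebook. Diagonals, scales and all other arithmetic are exact.

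### 3.2 Compensated Cholesky Quantization

Let $k$ count updates of the statistics, let $G_k\in\mathbb R^{n\times n}$, and fix $\epsilon>0$. Starting from $\hat C_0=\sqrt\epsilon I$ and $E_0=0$, the left factor in [1, Algorithm 1] follows
$$
\begin{aligned}
C_k&=\mathrm{Cholesky}\big(\beta\hat C_{k-1}\hat C_{k-1}^T+S_k\big),\qquad S_k=hG_kG_k^T+\epsilon I,\\
\hat C_k&=Q(C_k+E_{k-1}),\\
E_k&=Q_e\big(E_{k-1}+h_e(C_k-\hat C_k)\big).
\end{aligned}\tag{1}
$$
The argument of $Q_e$ can also be written as $\beta_eE_{k-1}+h_e(C_k+E_{k-1}-\hat C_k)$. The *published hyperparameters* are
$$b=b_e=4,\qquad B=64,\qquad \beta=\beta_e=0.95,\qquad \epsilon=10^{-6},$$
with linear-square codebooks.

Two baselines are useful. Suppose $\|G_k\|_F\le\Gamma$. Without quantization, taking traces gives
$$\|C_k\|_F^2\le\Gamma^2+n\epsilon/h.\tag{2}$$
Direct quantization, $\hat L_k=Q(\beta\hat L_{k-1}+hG_kG_k^T)$, satisfies $\|\hat L_k\|_{\max}\le\max\{\|\hat L_0\|_{\max},\Gamma^2\}$ at every precision, because $Q$ preserves the largest entry.

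## 4. Blow-up of Compensated Cholesky Quantization

We first reduce blow-up to a finite calculation and carry it out for the published hyperparameters. We then derive the consequence for convergence.

### 4.1 A Growing Orbit

Suppose one row of the factor is much larger than the rest of its block. Then the off-diagonal entries above that row are stored as zero. A constant gradient recreates them at every update, and doing so applies the same shear to the large row each time.

**Proposition 1.** *Let $d<\min\{n,B\}$, and let*
$$N=\begin{pmatrix}0&0\\Y&0\end{pmatrix}\in\mathbb R^{d\times d},\qquad \|Y\|_2<h/\sqrt\beta,\qquad M=\beta(I+N),$$
*where the diagonal blocks of $N$ are square. Let $\lambda>1$ and $q,e\in\mathbb R^d$, with $\|q\|_{\max}=1$ and with $e=0$ exactly when $h_e=0$. Suppose that*
$$Q(Mq+e)=\lambda q,\qquad Q_e\big(e+h_e(Mq-\lambda q)\big)=\lambda e,\tag{3}$$
*and that $Q(q+te)=q$ for all small $t>0$. Then some gradient sequence with $G_3=G_4=\cdots$ gives $\|\hat C_k\|_{\max}\ge\lambda^k$ for all $k\ge2$.*

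The proof is in Appendix A.1. The simplest solution of (3) has $m$ entries at a positive level $\theta$ that feed one entry at level 1:
$$q=(\theta\mathbf 1_m,\,1),\qquad e=(-s\mathbf 1_m,\,0),\qquad s=\frac{h_e\theta(\lambda-\beta)}{\lambda-1},\qquad Y=\frac{\lambda-\beta}{\beta\theta m}\mathbf 1_m^T.\tag{4}$$
Here $Mq=(\beta\theta\mathbf 1_m,\lambda)$ and $e+h_e(Mq-\lambda q)=\lambda e$. Every codebook stores $\lambda e$ exactly. Hence Proposition 1 applies whenever
$$\theta-\frac{\theta(\lambda-\beta)+s}{\lambda}\ \text{ rounds to }\theta,\qquad \frac{\lambda-\beta}{\beta\theta\sqrt m}<\frac h{\sqrt\beta}.\tag{5}$$

**Theorem 1.** *Use the published hyperparameters and any $n\ge38$. There is a gradient sequence with $G_3=G_4=\cdots$ for which $\|\hat C_k\|_{\max}\ge1.05^k$ for all $k\ge2$. The same holds for every $\beta_e\in[0.95,1]$ and every precision of the error state.*

*Proof.* Take $m=36$, $\theta=81/225=0.36$ and $\lambda=1.05$. Then $0\le s\le0.036$, so the first quantity in (5) lies in $[17\theta/21,\theta]$. The rounding boundary below $\theta$ is $65/225$, and $17\theta/21>65.5/225$. The second condition holds because $0.1/2.052<0.05$. ∎

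The table follows one update at $\beta_e=0.95$. The stored row and its error are both multiplied by $1.05$.

| | each of the 36 entries | largest entry | error of each of the 36 |
|---|---|---|---|
| stored | 0.360 | 1.00 | −0.0360 |
| after the Cholesky update | 0.342 | 1.05 | |
| after compensation | 0.306 | 1.05 | |
| stored again | 0.378 | 1.05 | −0.0378 |

### 4.2 Consequence for Convergence

The method analyzed in [1] is $W_{t+1}=W_t-\eta_t\hat L_tG_t\hat R_t$. It runs (1) once every $T_1$ iterations. Once every $T_2$ iterations it sets
$$\hat L=Q\big((\hat C\hat C^T+\epsilon\lambda_{\max}(\hat C\hat C^T)I)^{-1/4}\big).$$
The right factor $\hat R$ is obtained in the same way from $G^T$, and both start at $I$. Write $H_t=\hat R_t\otimes\hat L_t$.

The orbit of Theorem 1 survives small perturbations, so random sampling can enter it and remain there.

**Theorem 2.** *Use the published hyperparameters and fix $T_1,T_2$. There are finitely many convex, 1-smooth losses on $\mathbb R^{64\times64}$, with bounded gradient noise and with average $f$ bounded below, and constants $p,\eta_0>0$ with the following property. Start at $W_0=0$, sample the losses independently and uniformly, and use any step sizes $0<\eta_t\le\eta_0$. Then, with probability at least $p$,*
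$$\sum_t\|H_t\|_2<\infty\qquad\text{and}\qquad\nabla f(W_t)=\nabla f(W_0)\ne0\quad\text{for all }t.$$

See Appendix A.2 for the proof. With $\eta_t=c/\sqrt{T+1}$, the expected squared gradient norm at a random iterate therefore does not tend to zero as $T\to\infty$. The example satisfies parts (a) and (b) of Assumption 5.1 in [1]. Part (c), the eigenvalue bound, is thus a real restriction that the algorithm does not enforce.

## 5. Theoretical Analysis of the Required Precision

### 5.1 Boundedness in a Fixed Dimension

Define the critical resolution
$$u_*=h+\frac{h\,h_e}{h+v}.$$

**Theorem 3.**

*(a) Suppose the codebooks are regular and $u\le u_*/(2000B^2)$. Then, for every $n$, every bounded gradient sequence gives bounded $\hat C_k$ and $E_k$.*

*(b) Suppose $n,B\ge16$ and $u\ge48u_*$. Then, for arbitrary codebooks, some gradient sequence with $G_3=G_4=\cdots$ gives $\|\hat C_k\|_{\max}\ge(1+h/2)^k$ for all $k\ge2$.*

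The proofs are in Appendices B.1 and B.4. Part (b) uses two orbits. In the first, the error state responds too slowly to catch up with the growing factor. In the second, the error state is itself held at fixed levels by rounding. Part (a) shows that no input lowers the threshold by more than a factor depending on $B$.

Three consequences bear on the design in [1].

**Equal bit widths.** If $b_e=b$, both parts hold with $u_*$ replaced by
$$u_0=\sqrt{h(h+h_e)}.$$
Indeed, with $t=u/u_0$ and $\alpha=h/u_0\le1$, we have $u/u_*=t(t+\alpha)/(1+t\alpha)$. This is at least $t$ when $t\ge1$ and at most $t$ when $t\le1$.

**Averaging the error.** If $\beta_e\ge\beta$, then $h\le u_*\le2h$, even for an exact error state. In contrast, $\beta_e=0$ with $b_e=b$ gives $u_0\asymp\sqrt h$. Averaging the error at the rate of the statistics therefore doubles the leading term of the bit requirement.

**Sharing the memory.** Since $u_*v\le2h$, boundedness on all bounded inputs requires $b+b_e>\log_2(1/h)-7$ when $n,B\ge16$. Splitting the bits between the two triangles does not reduce the leading term of the total.

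### 5.2 Dependence on the Dimension

Theorem 3(a) does not say how large the bound is. We now show that it can be exponential in $n$, and that no local form of error feedback prevents this.

Call a rule for choosing strictly lower triangular matrices $E_k$ a *local compensation with gain $\kappa$* if it has two properties:

1. An entry of $E_k$ is zero as long as $\hat C_t$ and $C_t$ have agreed in that entry for all $t\le k$.
2. Within each block, $\|E_k\|_{\max}\le\kappa\sum_{t\le k}\|C_t-\hat C_t\|_{\max}$.

The rule in (1) has gain 1 for all $\beta_e$ and $b_e$. Entrywise linear filters of the past errors $C_t-\hat C_t$ with bounded coefficients also qualify.

**Theorem 4.**

*(a) Suppose the codebook of $Q$ is regular, $u\le h/(20B)$ and $\|G_k\|_F\le\Gamma$. Then, for all $\beta_e$ and $b_e$, recursion (1) has bounded $E_k$ and satisfies*
$$\|\hat C_k\|_F^2\le4(\Gamma^2+n\epsilon/h).$$

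*(b) Suppose $n>B\ge4$ and $u\ge48h$, and put $J=\lfloor(n-1)/B\rfloor$. For every codebook and every local compensation with gain $\kappa$, there are gradients with $\|G_k\|_F\le cn$ such that*
$$\|\hat C_J\|_{\max}\ge\sqrt\epsilon\,\exp\big(u(J-1)/15\big).$$
*The constant $c$ depends only on $\beta,\epsilon,\kappa$ and the codebook.*

See Appendices B.2 and B.3. The example passes a vector from each block to the next and gains energy at every rounding. The receiving block has no earlier errors, so compensation always arrives too late.

### 5.3 Other Rounding Rules

Stochastic rounding sends each normalized entry, independently and without bias, to one of its two neighboring levels.

**Theorem 5.** *Use stochastic rounding in $Q$ and no error feedback. Gradients may depend on earlier rounding outcomes.*

*(a) If the codebook is regular, $u^2\le h/(8B^2)$ and $\|G_k\|_F\le\Gamma$, then $\mathbb E\|\hat C_k\|_F^2\le3(\Gamma^2+n\epsilon/h)$.*

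*(b) Suppose $B\ge4$ and $u^2\ge1000h$. For every codebook and all large $n$, there are gradients of norm $O(n^2)$ such that $\|\hat C_J\|_F\ge\sqrt\epsilon\exp(u^2J/600)$ with probability at least $1/2$, where $J=\lfloor(n-1)/B\rfloor$.*

The proof is in Appendix B.5. The table collects the thresholds for $b$, up to $O(\log B)$ bits, for regular codebooks and $n,B\ge16$.

| Scheme | Bounded in each dimension | Bound polynomial in $n$ |
|---|---|---|
| Nearest, $\beta_e\ge\beta$ or no feedback | $\log_2\frac1h$ | $\log_2\frac1h$ |
| Nearest, $b_e=b$ | $\frac12\log_2\frac1{h(h+h_e)}$ | $\log_2\frac1h$ |
| Nearest, exact error state | $\log_2\frac1{h+h_e}$ | $\log_2\frac1h$ |
| Stochastic, no feedback (mean square) | not determined | $\frac12\log_2\frac1h$ |

These thresholds belong to the quantizers considered and are not information-theoretic. The remedy of [17] applies here at no cost in memory. After rounding, shrink each block scale, if necessary, until the off-diagonal part of the block has Frobenius norm at most that of the same part of $C_k$. Then $\|\hat C_k\|_F\le\|C_k\|_F$, and (2) holds at every precision.

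## 6. Conclusion

Cholesky quantization preserves positive definiteness, but with maximum-based scaling it gives up the automatic boundedness of a moving average. We showed this at the published hyperparameters and located the precision at which boundedness returns. Fast error feedback lowers that precision in a fixed dimension. No local feedback of bounded gain lowers the precision needed for a bound polynomial in the dimension.

**Limitations.** (a) The examples are constructed, and we do not claim that they arise in network training. The probability in Theorem 2 may be very small. (b) Theorem 2 concerns the iteration without grafting. Grafting restores the step length, although it leaves recursion (1) unchanged. (c) The general thresholds have an additive gap of $O(\log B)$ bits, and the growth in Theorem 4(b) is large only when $n\gg B2^b$.

## Appendix A. Proofs for Section 4

Every input $S_k\succeq\epsilon I$ is realized by some $G_k$, so we specify inputs instead of gradients. Partition the matrices after any index:
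$$\hat C_{k-1}=\begin{pmatrix}A&0\\\hat X&*\end{pmatrix},\qquad C_k=\begin{pmatrix}K&0\\X&*\end{pmatrix}.$$
Comparing blocks in (1) gives
$$KK^T=\beta AA^T+S_k^{11},\qquad X=(\beta\hat XA^T+S_k^{21})K^{-T}.\tag{6}$$
We can therefore prescribe any lower triangular $K$ with positive diagonal and $KK^T-\beta AA^T\succeq\epsilon I$, using $S_k^{21}=0$ and $S_k^{22}=\epsilon I$. If the inequality is strict, we can also prescribe $X$, by solving for $S_k^{21}$ and taking $S_k^{22}$ large.

Throughout, $\omega$ is the smallest nonzero magnitude of a level in the codebooks. An entry smaller than $\omega/2$ times its block scale is stored as zero.

### A.1 Proof of Proposition 1

Give the indices beyond $d+1$ the input $\epsilon I$. They remain decoupled, so we may assume $n=d+1$. Partition after index $d$. Write $x_k,\hat x_k,e_k\in\mathbb R^d$ for the off-diagonal parts of the last rows of $C_k,\hat C_k,E_k$.

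Put $K_*=I-N=(I+N)^{-1}$ and
$$P=K_*K_*^T-\beta I=\begin{pmatrix}hI&-Y^T\\-Y&hI+YY^T\end{pmatrix}.$$
The Schur complement $hI-(\beta/h)YY^T$ is positive definite, so $P\succ0$. Fix $\sigma$ with $\sigma^2P\succ\epsilon I$ and $\sigma^2>2\epsilon$, and put $w=\sigma\|Y\|_2$. Choose $R\ge\lambda$ so large that $kw<\omega R\lambda^{k-1}/2$ for all $k\ge1$. If $h_e>0$, also require $w<\omega R\|e\|_{\max}/2$.

*Update 1.* Prescribe $K=\sigma I$ and $x_1=R'q+Re/h_e$, omitting the second term if $h_e=0$. For large $R'$, we get $\hat x_1=R'q$ and $e_1=Q_e(Re)$. By (3), $e$ lies in the range of $Q_e$, so $e_1=Re$.

*Update 2.* Prescribe $K=\sigma K_*$ and $x_2=RMq$.

*Updates $k\ge3$.* Use the constant input $S_k=\sigma^2P\oplus\epsilon$. If the leading part of $\hat C_{k-1}$ is $\sigma I$, then (6) gives $K=\sigma K_*$ and $x_k=M\hat x_{k-1}$.

We claim that for $k\ge2$ the leading part of $\hat C_k$ is $\sigma I$, and
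$$(\hat x_k,e_k)=R\lambda^{k-1}(q,e).$$
We also claim that the leading entries of $E_k$ are zero if $b_e<\infty$, and have magnitude at most $(k-1)w$ if $b_e=\infty$.

By induction, $x_k=R\lambda^{k-2}Mq$ and $e_{k-1}=R\lambda^{k-2}e$. By (3), the vector $x_k+e_{k-1}$ has largest magnitude $R\lambda^{k-1}$. The other off-diagonal entries of $C_k+E_{k-1}$ have magnitude at most $kw$. They do not affect the scale and are stored as zero. Each adds at most $w$ to its error, and when $b_e<\infty$ that error is also stored as zero. The last row now follows from (3) and homogeneity. ∎

### A.2 Proof of Theorem 2

Use $q,e,s,Y,M$ from Theorem 1 and $\sigma,P,K_*$ from Appendix A.1. Indices beyond 38 are again decoupled. Call a vector in $\mathbb R^{37}$ *balanced* if its first 36 entries agree. Every input below has leading part $\sigma^2P$ and a balanced vector $c=(S^{21})^T$.

*The leading part converges.* Suppose its off-diagonal entries are stored as zero. Its squared diagonal entries are then $\sigma^2a_k$, repeated 36 times, and $\sigma^2a'_k$, where
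$$a_k=\beta a_{k-1}+h,\qquad a'_k=\beta a'_{k-1}+h+\|Y\|_2^2(1-1/a_k).$$
Both sequences tend to 1, so the leading factor $K_k$ tends to $\sigma K_*$. By (6),
$$x_k=M_k\hat x_{k-1}+K_k^{-1}c_k,\qquad M_k\to M.$$
The matrices $M_k$, $K_k$ and $K_k^{-1}$ preserve balanced vectors. They are bounded and do not depend on the vectors $c_k$. Below, the last row and its error always have size at least a fixed multiple of $R$. For large $R$, the leading off-diagonal entries and their errors are therefore stored as zero, as supposed.

*The orbit is robust.* Suppose $(\hat x_{k-1},e_{k-1})=r(q,te)$ and $x_k=r(Mq+\delta)$, where $\delta=(\delta_1\mathbf 1,\delta_2)$. The rounding inequality in Theorem 1 is strict. Hence there is $\gamma\in(0,1/2)$ such that $|t-1|\le\gamma$ and $\|\delta\|_{\max}\le\gamma$ imply $(\hat x_k,e_k)=r\lambda'(q,t'e)$, with
$$\lambda'=\lambda+\delta_2,\qquad t'=\frac{ts+h_e(\theta\lambda'-\beta\theta-\delta_1)}{s\lambda'}.$$
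At $\delta=0$ we have $t'-1=(t-1)/\lambda$. By continuity, there is $\delta_0\in(0,\gamma]$ such that
$$|t-1|\le\gamma,\quad\|\delta\|_{\max}\le\delta_0\quad\Longrightarrow\quad|t'-1|\le\gamma,\quad\lambda'\ge1.04.\tag{7}$$

*Entering the orbit.* Choose $k_0\ge2$ with $\|(M_k-M)q\|_{\max}\le\delta_0/2$ for all $k>k_0$. Choose $c_1,\dots,c_{k_0}$ so that $x_1=R'q+Re/h_e$ with $R'$ large, and $x_k=Rq$ for $2\le k\le k_0$. Since $Q(q+e)=q$, the state after update $k_0$ is $R(q,e)$.

For each $c\in\{0,c_1,\dots,c_{k_0}\}$, fix a matrix $G_c$ realizing the corresponding input. If $c=0$ is used after update $k_0$, then (7) gives growth by a factor of at least $1.04$ per update. After some update $k_1$, the scale $r$ is so large that $\|K_k^{-1}c\|_{\max}\le\delta_0r/2$ for every $k$ and every $c$ in this finite set. From then on, (7) applies whichever inputs occur.

Under uniform sampling, the first $k_1$ inputs are the prescribed ones with some probability $p>0$. On this event, $\|\hat C_k\|_{\max}\ge R\cdot1.04^{k-k_0}$ for all $k\ge k_0$.

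*The losses.* Changing the sign of one $G_c$ if necessary, assume that their average $\bar G$ is nonzero. Define
$$F(W,c)=\langle G_c,W\rangle+\tfrac12\max\{\|W\|_F-1,0\}^2.$$
These losses are convex and 1-smooth. Their gradient noise is bounded, and their average is bounded below.

First run the algorithm without the quadratic term. Quantization preserves the largest entry, so each refreshed root satisfies
$$\|\hat L\|_2\le n\big(\epsilon\lambda_{\max}(\hat C\hat C^T)\big)^{-1/4}.$$
On the event above, this decays geometrically. The diagonal entries of the right Cholesky factor are at least $\sqrt\epsilon$, so the same estimate bounds $\hat R_t$ uniformly. Thus $\sum_t\|H_t\|_2$ is at most a deterministic constant on this event.

For small $\eta_0$, the whole path therefore lies in the unit ball. The quadratic term has zero gradient there, so the two runs coincide and $\nabla f(W_t)=\bar G$ for all $t$. ∎

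## Appendix B. Proofs for Section 5

We use the following property of every codebook:
$$\text{there is a level }\theta\in[1/2,1]\text{ such that all of }[\theta-u/4,\theta]\text{ rounds to }\theta.\tag{8}$$
Indeed, fewer than $1/u$ levels lie in $[1/2,1]$, and the gaps immediately below them have total length above $1/2$. One of these gaps exceeds $u/2$.

### B.1 Proof of Theorem 3(b)

We have $h\le u/48\le1/192$. Take $\theta$ from (8), $m=13$ and $\lambda=1+h/2$. Then $\lambda-\beta=3h/2$.

*Case 1: $3\theta h_e\le u/8$.* Use (4), where now $s=3\theta h_e$. The first condition in (5) holds because $3h/2+u/8\le u/4$. The second holds because $3/\sqrt{13}<\sqrt\beta$.

*Case 2: $3\theta h_e>u/8$.* Now $u<24h_e$. The hypothesis gives $u(h+v)\ge48hh_e$, and hence
$$uv>24hh_e.\tag{9}$$
In particular $v>0$. The error codebook has fewer than $1/v$ gaps in $[-1,0]$, so one of them exceeds $v$. Let $-\theta'$ be its right endpoint. The interval $[-\theta'-v/2,-\theta']$ lies in $[-1,0]$ and rounds to $-\theta'$.

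Put $s=u/8$ and $\mu=s(\lambda-1)/h_e$. Then $0<\mu<\theta(\lambda-\beta)$. In dimension $d=15$, define
$$q=(\theta\mathbf 1_m,\ \theta,\ 1),\qquad e=-s(\theta'\mathbf 1_m,\ 1,\ 0),\qquad Y=\frac1{\beta\theta m}\begin{pmatrix}\theta(\lambda-\beta)-\mu\\\lambda-\beta\end{pmatrix}\mathbf 1_m^T.$$
Then $Mq=(\beta\theta\mathbf 1_m,\ \lambda\theta-\mu,\ \lambda)$, and
$$\|Y\|_2\le\frac{3h}{2\beta}\sqrt{\frac{1+\theta^{-2}}{13}}<\frac{0.94h}{\beta}<\frac h{\sqrt\beta}.$$

The last entry of $(Mq+e)/\lambda$ is 1. Every other entry lies below $\theta$ by at most $3h/2+s\le u/4$. Thus $Q(Mq+e)=\lambda q$. Property (8) also gives $Q(q+te)=q$ for small $t>0$.

For the error state,
$$e+h_e(Mq-\lambda q)=-\lambda s\big((\theta'+\Delta)\mathbf 1_m,\ 1,\ 0\big),\qquad\Delta=\frac h{2\lambda}\Big(\frac{3\theta h_e}s-\theta'\Big).$$
The case assumption gives $\Delta>0$, and (9) gives $\Delta\le12hh_e/u<v/2$. This vector is therefore stored as $\lambda e$.

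In both cases Proposition 1 completes the proof. ∎

### B.2 Proof of Theorem 4(b)

Take $\theta$ from (8). Let $O$ be the plane rotation and $\gamma>0$ the number satisfying
$$O(1,\theta)^T=\gamma(1,\theta-u/4)^T.$$
Since $\theta-u/4\ge7/16$,
$$\log\gamma=\int_{\theta-u/4}^{\theta}\frac{t\,dt}{1+t^2}\ge\frac u{11}.$$
Also $\log\beta\ge-u/47$. Hence $\log(\beta\gamma)\ge u/15$.

Set
$$\sigma=2\sqrt\epsilon/h,\qquad g=\sqrt{2/h},\qquad a=4(1+\kappa)\sigma g/\omega.$$
Divide the first $JB$ indices into $J$ consecutive groups of size $B$. In group $j$, designate two indices as *anchors* and two others as *pair $j$*. Let $\Omega$ be the $2J\times2J$ lower triangular matrix of ones. Its inverse has norm at most 2, so $\Omega\Omega^T\succeq I/4$.

Partition after index $JB$. We maintain three properties after update $k$.

1. The leading part of $\hat C_k$ is the direct sum of $a\Omega$ on the anchors and a diagonal matrix on the other indices. Its diagonal equals $\sigma$ on pair $k$ and is at most $\sqrt{\epsilon/h}$ on later pairs.
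2. The only leading entries ever stored inexactly are those coupling pairs $t-1$ and $t$, at update $t$, for $2\le t\le k$. Each such error has magnitude at most $\sigma g$.
3. Below the leading part, the column groups after $k$ have always been zero. In column group $k$, the only nonzero entries are $\sigma(\beta\gamma)^{k-1}(1,\theta)$, in row $JB+1$ and the columns of pair $k$.

*Update 1.* Prescribe $C_1$ to equal $a\Omega$ on the anchors and
$$\sigma\begin{pmatrix}1&0&0\\0&1&0\\1&\theta&1\end{pmatrix}$$
on pair 1 together with index $JB+1$. Both matrices have squared singular values at least $2\epsilon$, so this is feasible. Give all other indices the input $\epsilon I$. Every entry is stored exactly, and the three properties hold.

*Update $k+1$.* Use $S^{21}=0$ and $S^{22}=\epsilon I$. On the anchors, keep $K=a\Omega$, which is feasible since $ha^2/4\ge\epsilon$. On pairs $k$ and $k+1$, prescribe
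$$K=\sigma\begin{pmatrix}gI&0\\-gO&I\end{pmatrix},\qquad K^{-1}=\frac1\sigma\begin{pmatrix}I/g&0\\O&I\end{pmatrix}.$$
Give the remaining indices the input $\epsilon I$.

We check feasibility on the two pairs. There,
$$\beta AA^T+\epsilon I\preceq\sigma^2\,\mathrm{diag}(\alpha I,\alpha'I),\qquad\alpha=\beta+h^2/4,\quad\alpha'=h/4.$$
It suffices that $(g^2-\alpha)(g^2+1-\alpha')\ge g^4$, or equivalently $g^2(1-\alpha-\alpha')\ge\alpha(1-\alpha')$. This holds because $1-\alpha-\alpha'\ge h/2$ and $\alpha\le1$.

Every leading block on or below the diagonal contains an off-diagonal anchor entry equal to $a$, with zero compensation. All its non-anchor off-diagonal entries, including compensation, have magnitude at most $(1+\kappa)\sigma g<a\omega/2$. They are stored as zero. This proves properties 1 and 2.

By (6), row $JB+1$ receives on pair $k+1$ the vector
$$\beta\sigma(\beta\gamma)^{k-1}O(1,\theta)^T=\sigma(\beta\gamma)^k(1,\theta-u/4)^T.$$
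The rest of that block is zero, as are the later column groups. The block has no earlier errors and so receives no compensation. By (8), the vector is stored as $\sigma(\beta\gamma)^k(1,\theta)$. This proves property 3.

Property 3 at $k=J$ gives the claimed growth. Finally,
$$h\|G_k\|_F^2=\mathrm{tr}(S_k-\epsilon I)\le a^2\|\Omega\|_F^2+\sigma^2(4g^2+5)=O(n^2).\qquad∎$$

### B.3 Proof of Theorem 4(a)

Let $|X|$ be the Euclidean norm of the list of block scales of $X$. This is a seminorm with $|X|\le\|X\|_F$. If $X$ has zero diagonal, then $\|X\|_F\le B|X|$. Moreover,
$$|Q(X)-X|\le2u|X|,\qquad|Q_e(X)|=|X|.$$

Fix a horizon, and let $R$ be the maximum of $\|C_k\|_F$ up to that horizon. Then
$$|E_k|\le\beta_e|E_{k-1}|+2uh_e(R+|E_{k-1}|).$$
Induction gives $|E_k|\le2uR/(1-2u)$. Therefore
$$\|\hat C_k-C_k\|_F\le\frac{4uBR}{1-2u}\le\frac{hR}4.$$
Also $\|\hat C_0\|_F\le R$. Taking traces in (1) and using $\beta(1+h/4)^2\le1-h/2$, we obtain
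$$R^2\le(1-h/2)R^2+h\Gamma^2+n\epsilon.$$
So $R^2\le2(\Gamma^2+n\epsilon/h)$ for every horizon. The claim follows from $\|\hat C_k\|_F\le5R/4$. ∎

### B.4 Proof of Theorem 3(a)

We first show that a triangular contraction can be far from the identity only if it loses volume.

**Lemma 1.** *If $M$ is triangular with positive diagonal and $\|M\|_2\le1$, then $\|I-M\|_2\le4\log(1/\det M)$.*

*Proof.* Put $\tau=\log(1/\det M)$. The claim is immediate for $\tau\ge1/2$, so assume $\tau<1/2$. Write the singular values as $e^{-t_i}$, where $t_i\ge0$ and $\sum_i t_i=\tau$. The matrices $M$ and $M^{-T}$ are triangular on opposite sides. Hence the off-diagonal part of $M$ has Frobenius norm at most
$$\|M-M^{-T}\|_F\le\sum_i2\sinh t_i\le2\sinh\tau\le3\tau.$$
The diagonal satisfies $0\le1-M_{ii}\le-\log M_{ii}\le\tau$. ∎

If $u_*\le3h$, Theorem 4(a) applies. Otherwise $h_e>2(h+v)$. In that case $h<1/2$, $h_e>h$ and $u_*\le\frac32hh_e/(h+v)$. Put $\rho=12uB/h_e$. The hypothesis gives
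$$\rho\le\frac1{100B},\qquad\rho v\le\frac h{100}.\tag{10}$$
We prove boundedness for all bounded inputs $S_k\succeq\epsilon I$, by induction on the number of block columns.

*Step 1: the first block column.* Let $K_k$ and $\hat K_k$ be the first diagonal blocks of $C_k$ and $\hat C_k$, of order $r\le B$. Define
$$M_k=\beta\hat K_{k-1}^TK_k^{-T},\qquad\ell_k=\log\det\hat K_k.$$
By (6), $\|M_k\|_2\le\sqrt\beta$ and $\|K_k^{-1}\|_2\le\epsilon^{-1/2}$.

The quantizer keeps the diagonal, so $\det\hat K_k=\det K_k$ and $\ell_k\ge\frac r2\log\epsilon$. Lemma 1 gives $\|I-M_k\|_2\le4\tau_k$, where
$$0\le\tau_k:=r\log(1/\beta)+\ell_k-\ell_{k-1}\le2Bh+\ell_k-\ell_{k-1}.\tag{11}$$

Fix any block in this column, including the diagonal one. Let $X_k,\hat X_k,F_k$ be the corresponding blocks of $C_k,\hat C_k,E_k/h_e$. Equation (6) gives
$$X_k=\hat X_{k-1}M_k+U_k,$$
where $U_k$ is a block of $S_k$ multiplied by $K_k^{-T}$. In particular, $U:=\sup_k\|U_k\|_F<\infty$.

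*Step 2: a potential for one block.* Put
$$Z_k=\hat X_k+F_k,\qquad z_k=\|Z_k\|_F,\qquad f_k=B\|F_k\|_{\max},\qquad V_k=\max\{z_k,f_k/\rho\}.$$
Then $\|F_k\|_F\le f_k$ and $\|X_k\|_F\le z_{k-1}+f_{k-1}+U$. Since $Q_e$ preserves the block maximum,
$$f_k\le\beta_ef_{k-1}+2uB(z_{k-1}+2f_{k-1}+U).$$
Using $2uB=\rho h_e/6$ and $\rho\le1$, we get
$$f_k/\rho\le(1-h_e/2)V_{k-1}+U\le(1-h/2)V_{k-1}+U.\tag{12}$$

By homogeneity, $F_k=F_{k-1}+X_k-\hat X_k+D_k$, where the rounding error of $Q_e$ satisfies $\|D_k\|_F\le2vf_k$. Consequently
$$Z_k=Z_{k-1}M_k+F_{k-1}(I-M_k)+U_k+D_k,$$
and hence
$$z_k\le(1-h/2)z_{k-1}+4\tau_kf_{k-1}+U+2vf_k.$$
Combining this with (12), and then using (10) and (11), gives
$$
\begin{aligned}
V_k&\le(1-h/2+2v\rho+4\rho\tau_k)V_{k-1}+2U\\
&\le\exp\big(-h/4+4\rho(\ell_k-\ell_{k-1})\big)V_{k-1}+2U.
\end{aligned}
$$
Multiply by $e^{-4\rho\ell_k}$. Since $\ell_k$ is bounded below, we conclude that
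$$\sup_kV_ke^{-4\rho\ell_k}<\infty.\tag{13}$$

*Step 3: removing the determinant.* For the diagonal block, $Z_k$ has the same diagonal as $\hat K_k$, so $e^{\ell_k}\le V_k^r$. By (13), $V_k^{1-4\rho r}$ is bounded. Since $4\rho r\le1/25$, both $V_k$ and $\ell_k$ are bounded.

Now (13) bounds $V_k$ for every other block in the column. This bounds the first block columns of $\hat C_k$ and $E_k$.

*Step 4: the remaining columns.* Let $\Psi_{k-1}$ be the first block column of $\hat C_{k-1}$. Let $S'_k$ be the Schur complement of the first diagonal block in $\beta\Psi_{k-1}\Psi_{k-1}^T+S_k$. The trailing submatrices of $C_k,\hat C_k,E_k$ obey (1) with input $S'_k$.

We have $S'_k\succeq\epsilon I$, because it is a Schur complement of a matrix that dominates $\epsilon I$. It is bounded by Step 3. The induction hypothesis completes the proof. ∎

### B.5 Proof of Theorem 5

(a) The gaps of a regular codebook are at most $4u$, so each normalized entry has rounding variance at most $4u^2$. Thus
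$$\mathbb E\|\hat C_k\|_F^2\le(1+4u^2B^2)\,\mathbb E\|C_k\|_F^2\le(1+h/2)\big(\beta\,\mathbb E\|\hat C_{k-1}\|_F^2+h\Gamma^2+n\epsilon\big).$$
Since $\beta(1+h/2)\le1-h/2$, induction proves the bound.

(b) Counting gaps as in (8) gives consecutive levels $0\le t_0<t_1$ with $t_0\le1/2$ and $t_1-t_0\ge u/2$. Let $\bar t\le3/4$ be their midpoint.

Use the construction of Appendix B.2 with $a=16J\sigma g/\omega$. At each update, choose $O$ to rotate the currently stored pair onto the direction $(1,\bar t)$. The gradients have norm $O(n^2)$.

There are at most $4J$ coupling entries. Each is stored as nonzero with conditional probability at most $\sigma g/(a\omega)$. If this ever happens, use zero gradients from then on. With probability at least $3/4$, it never happens.

Put $\varphi(t)=\frac12\log(1+t^2)$. While the construction runs, each update adds $\log\beta+\varphi(t_i)-\varphi(\bar t)$ to the logarithm of the pair's norm, where the choices $i\in\{0,1\}$ are independent and uniform. We have $\varphi''\ge0$ on $[0,1]$ and $\varphi''\ge0.179$ on $[0,3/4]$. With $w=(t_1-t_0)/2\ge u/4$,
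$$\frac{\varphi(t_0)+\varphi(t_1)}2-\varphi(\bar t)=\frac12\int_{t_0}^{t_1}(w-|t-\bar t|)\,\varphi''(t)\,dt\ge\frac{0.179\,w^2}4\ge\frac{u^2}{360}.$$
The mean increment is therefore at least $u^2/360-1.01h>u^2/600$. By the law of large numbers, a sum of $J-1$ such increments exceeds $u^2J/600$ with probability at least $3/4$ when $J$ is large. The initial pair has norm at least $\sqrt\epsilon$, so a union bound finishes the proof. ∎
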